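# Federated Bilevel Performative Prediction without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated bilevel performative prediction, clients solve a nested learning problem whose data react to the deployed models. Qian et al. (2026) give an $\mathcal O(1/r)$ rate for reaching a federated bilevel performatively stable (FBPS) point in $r$ rounds. They assume that both levels are strongly convex at every client and that the sensitivities are sufficiently small. We remove convexity from both levels. We ask only for Polyak–Łojasiewicz (PL) inequalities for the aggregated objectives, so the lower level may have a continuum of minimizers and a singular Hessian. Under one explicit condition $\rho<1$, FBPS points exist and retraining converges linearly. Under the same condition, a single-loop stochastic method converges to an FBPS point almost surely and at rate $\mathcal O(1/r)$ in mean square, with linear speedup and no assumed bound on heterogeneity. The threshold $1$ and the speedup are optimal, even for strongly convex problems.

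## 1 Introduction

Hyperparameter tuning and meta-learning choose an upper-level (UL) variable by how well the resulting lower-level (LL) model performs. Federated methods for such problems include FedNest [1], FedBiOAcc [2] and SimFBO [3]. They treat the client distributions as fixed.

Deployment can change those distributions. Perdomo et al. [4] called a model performatively stable if it is optimal for the data it induces, and Mendler-Dünner et al. [5] found such models by stochastic gradients. Lu [6] brought this theory to bilevel problems, and Jin et al. [7] brought it to federated learning. Qian et al. [8] combined the two settings. Their Theorem 1 concerns the existence of an FBPS point and the convergence of retraining. Their Theorem 2 gives an $\mathcal O(1/r)$ rate for a stochastic method, FBi-SGD.

All of these guarantees rest on strong convexity. The authors of [8] observe that FBi-SGD also works on a neural network, and they leave a nonconvex theory open. The closest nonconvex result for stochastic gradients is single-level and gives stationarity only up to a bias [9]. Table 1 summarizes the comparison.

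**Table 1.** SC means strongly convex. With $M$ equally weighted clients, full participation, $K$ local steps and noise level $\sigma$, one has $\nu^2=\sigma^2/(MK)$.

| Method | Setting | Geometry | Condition | Guarantee |
|---|---|---|---|---|
| SGD [5] | single-level | SC | $\rho<1$ | $\mathcal O(1/r)$ |
| SGD [9] | single-level | nonconvex | finite sensitivity | biased stationarity |
| Bi-SGD [6] | bilevel | SC, both levels | small sensitivities | $\mathcal O(1/r)$ |
| FBi-SGD [8] | federated bilevel | SC, both levels, each client | small sensitivities | $\mathcal O(1/r)$ |
| **Theorem 1** | federated bilevel | PL, both levels, aggregate | $\rho<1$ (sharp) | linear |
| **Theorem 2** | federated bilevel | PL, both levels, aggregate | $\rho<1$ (sharp) | $\mathcal O(\nu^2/r+1/r^2)$ |

Three obstacles appear without convexity. There is no distinguished stable point to which distances contract. The linear system defining the hypergradient may have no solution. Finally, each deployment moves the feasible set and the optimal value, in a way that need not be differentiable. We therefore track the optimality gap of the currently deployed problem, and we bound how much a redeployment can increase it.

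### 1.1 Main Contributions

- **Existence without convexity.** The set-valued retraining map is a contraction when $\rho<1$. This gives FBPS points and linear convergence (Theorem 1).
- **Stochastic convergence at the same threshold.** The last iterate converges to an FBPS point at rate $\mathcal O(\nu^2/r+1/r^2)$ (Theorem 2). FBi-SGD itself does so when the UL loss does not distinguish between LL minimizers. Otherwise it can stall, and we give a corrected update.
- **Tightness.** FBPS points can fail to exist for every $\rho\ge1$, and no algorithm improves the order $\sigma^2/(MKr)$ (Theorem 3).

## 2 Nonconvex Federated Bilevel Performative Prediction

There are $M$ clients with weights $p_i\ge0$ summing to one. Client $i$ has losses $f_i,g_i$ and distribution maps $\mathcal C_i,\mathcal D_i$.

### 2.1 Problem Formulation

Write $u=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ for a candidate pair and $w=(w_x,w_y)$ for the deployed pair. The decoupled risks are
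$$F_i(u;w)=\mathbb E_{\xi\sim\mathcal C_i(w_y)}f_i(u;\xi),\qquad G_i(u;w)=\mathbb E_{\zeta\sim\mathcal D_i(w_x)}g_i(u;\zeta),$$
with aggregates $F=\sum_ip_iF_i$ and $G=\sum_ip_iG_i$. The feasible and optimal sets under deployment $w$ are
$$\mathcal Y(w)=\{(x,y):y\in\arg\min G(x,\cdot\,;w)\},\qquad \mathcal S(w)=\arg\min_{u\in\mathcal Y(w)}F(u;w).$$
A pair $u_s$ is an **FBPS point** if $u_s\in\mathcal S(u_s)$. It is then globally optimal, at both levels, for the data it induces.

*Remark 1.* We freeze both distributions. The definition displayed in [8] lets the UL distribution follow the candidate, but the limit of FBi-SGD is the point defined here. For example, take $g=\frac12(y-x)^2$, $f=\frac12x^2-\xi x$ and $\xi=\varepsilon w_y+1$ with $0<\varepsilon<\frac12$. FBi-SGD is at rest at $x=1/(1-\varepsilon)$, while the displayed definition gives $1/(1-2\varepsilon)$. Theorem 1 also covers that definition whenever the data-free UL loss $\mathbb E_{\xi\sim\mathcal C_i(y)}f_i(x,y;\xi)$ satisfies our assumptions.

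### 2.2 Theoretical Assumptions

Set $q=\nabla_yG$, $H=\nabla^2_{yy}G$ and $J=\nabla^2_{xy}G\in\mathbb R^{d_1\times d_2}$. Derivatives never act on $w$, and matrix norms are operator norms.

**Assumption 1 (Sensitivity).** The maps $\mathcal C_i$ and $\mathcal D_i$ are $\varepsilon_{i,c}$- and $\varepsilon_{i,d}$-Lipschitz in Wasserstein-1 distance. Put $\bar\varepsilon_c=\sum_ip_i\varepsilon_{i,c}$ and $\bar\varepsilon_d=\sum_ip_i\varepsilon_{i,d}$.

**Assumption 2 (Smoothness).** In $u$, each $f_i$ is $C^1$ and each $g_i$ is $C^2$, and these derivatives commute with expectation. The following bounds hold uniformly.

1. $\nabla_xf_i,\nabla_yf_i,\nabla_yg_i,\nabla^2_{xy}g_i,\nabla^2_{yy}g_i$ are Lipschitz in the data, with constants $L_{fx}^\xi,L_{fy}^\xi,L_g^\zeta,L_{gxy}^\zeta,L_{gyy}^\zeta$.
2. $\nabla F_i,\nabla^2_{xy}G_i,\nabla^2_{yy}G_i$ are Lipschitz in $u$, and the last two are bounded. The Lipschitz constants of $\nabla_yF$ in $x$ and $y$ are $L_f^y$ and $\bar L_f^y$. Those of $H$ are $L_{gyy}^x$ and $L_{gyy}^y$.
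3. $\|\nabla_yF\|\le C_f^y$ and $\|J\|\le C_g^{xy}$, where $C_g^{xy}>0$.

**Assumption 3 (LL PL inequality).** $G^*(x;w)=\inf_yG(x,y;w)$ is finite, and $\|q\|^2\ge2\gamma_g(G-G^*)$ everywhere, for some $\gamma_g>0$.

Let $\kappa=C_g^{xy}/\gamma_g$. For $u\in\mathcal Y(w)$, let $P$ be the orthogonal projector onto $\ker H$, and define
$$v^*=H^\dagger\nabla_yF,\qquad h^*=\nabla_xF-Jv^*,\qquad t^*=P\nabla_yF,\qquad s^*=\big(\|h^*\|^2+\kappa^2\|t^*\|^2\big)^{1/2}.$$
Here $h^*$ is the hypergradient, and $t^*$ is the UL gradient along the set of LL minimizers.

**Assumption 4 (UL PL inequality).** $F^*(w)=\inf_{\mathcal Y(w)}F(\cdot\,;w)$ is finite. For some $\gamma_f>0$ and every $w$, the gap $\Delta=F-F^*$ satisfies $(s^*)^2\ge2\gamma_f\Delta$ on $\mathcal Y(w)$.

*Remark 2.* If $G$ is $\gamma_g$-strongly convex in $y$, then Assumption 3 holds and $t^*\equiv0$. Assumption 4 then follows from $\gamma_f$-strong convexity of the UL risk with frozen distributions, as used in [8]. We impose no PL or convexity condition on individual clients. We also drop three other hypotheses of [8]: second derivatives of $f_i$, third derivatives of $g_i$, and bounded $\nabla_xf_i$.

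Let $\iota$ bound $\|v^*\|+\|t^*\|/\gamma_g$ on all feasible sets. By Lemma 1(b), one may take $\iota=\sqrt2C_f^y/\gamma_g$, or $\iota=C_f^y/\gamma_g$ if $t^*\equiv0$. Define $\kappa_d=L_g^\zeta\bar\varepsilon_d/\gamma_g$, $\bar\kappa=\kappa+\kappa_d$ and
$$L_v=L_f^y+\kappa\bar L_f^y+\iota(L_{gyy}^x+\kappa L_{gyy}^y).$$
The strength of the feedback is measured by
$$\beta_x=\frac{\kappa_dL_v+\iota\bar\varepsilon_d(L_{gxy}^\zeta+\kappa L_{gyy}^\zeta)}{\gamma_f},\qquad \beta_y=\frac{\bar\varepsilon_c(L_{fx}^\xi+\kappa L_{fy}^\xi)}{\gamma_f},\qquad \rho=\beta_x+\bar\kappa\beta_y.$$
Thus $\rho$ is an explicit linear combination of $\bar\varepsilon_d$, $\bar\varepsilon_c$ and $\bar\varepsilon_c\bar\varepsilon_d$. For a displacement $\delta=(\delta_x,\delta_y)$ we write
$$b(\delta)=\beta_x\|\delta_x\|+\beta_y\|\delta_y\|.$$

## 3 Existence of FBPS Points

### 3.1 Nearest-Point Repeated Risk Minimization

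Retraining now needs a rule for choosing among optimal solutions. Suppose $\rho<1$. In this section we take $\beta_x,\beta_y>0$, enlarging them slightly if necessary. Let $\lambda$ be the positive root of
$$\lambda^2=(\beta_x+\kappa\beta_y)\lambda+\kappa_d\beta_y.$$
Then $\kappa\beta_y<\lambda\le\sqrt\rho$, so $\|\delta\|_\lambda=(\lambda-\kappa\beta_y)\|\delta_x\|+\beta_y\|\delta_y\|$ is a norm. The update is
$$u_{r+1}\in\arg\min_{u\in\mathcal S(u_r)}\|u-u_r\|_\lambda.\tag{1}$$

This update solves the aggregated problem. Averaging client minimizers, as FBi-RRM in [8] does, is biased even without performativity. For equally weighted losses $x^2$ and $3(x-1)^2$, it returns $1/2$ instead of $3/4$.

### 3.2 Convergence of Retraining

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(a) For all $w$, $\delta$ and $(x,y)\in\mathcal S(w)$, some $(x',y')\in\mathcal S(w+\delta)$ satisfies*
$$\|x'-x\|\le b(\delta),\qquad\|y'-y\|\le\kappa\,b(\delta)+\kappa_d\|\delta_x\|.$$

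*(b) If $\rho<1$, then from any $u_0$ the iterates (1) converge to an FBPS point $u_s$, and*
$$\|u_r-u_s\|_\lambda\le\frac{\lambda^r}{1-\lambda}\|u_1-u_0\|_\lambda.$$
*If $\mathcal S$ is single-valued, the FBPS point is unique.*

*Remark 3.* Take $g_i=\frac12\|y-x\|^2$ and let $f_i$ not depend on $y$. This is single-level performative prediction, and $\rho=\bar\varepsilon_cL_{fx}^\xi/\gamma_f$. Hence the threshold of [4] is unchanged when strong convexity is replaced by the PL inequality.

## 4 A Stochastic Algorithm for the Nonconvex Problem

### 4.1 Preliminaries on Singular Lower Levels

As in [3, 8], we keep an auxiliary vector $v$. Fix $R>\iota$ and let $\Theta=\{\theta=(x,y,v):\|v\|\le R\}$. Define
$$h=\nabla_xF-Jv,\qquad t=\nabla_yF-Hv.$$
Let $Z(\theta)=(h,q,-t)$, evaluated at $w=u$. Let $Z_i$ be the same vector formed from $F_i$ and $G_i$, so that $Z=\sum_ip_iZ_i$.

FBi-SGD moves along $-Z$ and tries to solve $t=0$ by adjusting $v$. At a feasible point with $t^*\ne0$, that equation has no solution. We instead minimize $\|t\|^2$ over $v$, following [10], and use the remaining residual to move $y$ along the LL minimizers.

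### 4.2 FBi-SGD with a Tangential Step

A switch $\chi\in\{0,1\}$ turns these two changes on.

**Initialization.** The server chooses $\theta_0\in\Theta$. In round $r$ it samples a set $I_r$ of $n$ clients uniformly without replacement and sends them $\theta_r$.

**Local update.** Client $i\in I_r$ starts from $\theta_{i,0}=\theta_r$ and runs
$$\theta_{i,k+1}=\theta_{i,k}-\eta_r^{(c)}\widehat Z_i(\theta_{i,k}),\qquad k=0,\dots,K-1,$$
where $\widehat Z_i$ is a stochastic estimate of $Z_i$.

**Aggregation.** The server forms
$$(\hat h,\hat q,-\hat t)=\sum_{i\in I_r}\frac{Mp_i}{nK}\sum_{k<K}\widehat Z_i(\theta_{i,k}).$$
If $\chi=0$, it sets $\hat a=\hat t$. If $\chi=1$, it sends $(u_r,\hat t)$ to an independent sample of $n$ clients. Each returns an average of $K$ fresh LL Hessian–vector products at $u_r$. Weighting these by $Mp_i/n$ gives $\hat a=\widehat H\hat t$.

**Server update.** With $\mathcal P_R$ the projection onto the ball of radius $R$,
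$$x_{r+1}=x_r-\tau\eta_r\hat h,\qquad y_{r+1}=y_r-\eta_r(\hat q+\chi\tau\kappa^2\hat t),\qquad v_{r+1}=\mathcal P_R(v_r+\eta_r\hat a).$$

For $\chi=0$ this is FBi-SGD. For $\chi=1$ it uses one more exchange of vectors per round.

**Assumption 5 (Sampling).** At any $u$, client $i$ can draw fresh data and form unbiased estimates of $\nabla F_i,\nabla_yG_i,\nabla^2_{xy}G_i,\nabla^2_{yy}G_i$ at $(u;u)$. Each has mean squared error at most $\sigma^2$. Different draws and clients use independent randomness.

Put $\omega=M\sum_ip_i^2$, which is $1$ for equal weights, and $H_i=\nabla^2_{yy}G_i(u;u)$. Define
$$\varsigma^2=\sup_{\theta\in\Theta}\frac1M\sum_i\left(\frac{\|Mp_iZ_i-Z\|^2}{(1+\|\theta-\theta_0\|)^2}+\|Mp_iH_i-H\|^2\right),\qquad \nu^2=\frac{\omega\sigma^2}{nK}+\Big(\frac1n-\frac1M\Big)\varsigma^2.$$
Assumptions 1 and 2 already make $\varsigma$ finite.

### 4.3 Convergence of the Stochastic Method

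**Theorem 2.** *Let Assumptions 1–5 hold and let $\rho<1$. Suppose that $\chi=1$, or that $\chi=0$ and $t^*\equiv0$. Fix any $\theta_0\in\Theta$. Choose $\tau>0$ small enough, then $\alpha$ large enough, then $r_0$ large enough, and set*
$$\eta_r=\frac{\alpha}{r+r_0},\qquad0\le\eta_r^{(c)}\le\frac{\eta_r}K.$$
*Then $\theta_r$ converges almost surely to a possibly random limit $(x_s,y_s,v_s)$. The pair $(x_s,y_s)$ is an FBPS point, $Hv_s=\nabla_yF$ holds there, and*
$$\mathbb E\big[\|x_r-x_s\|^2+\|y_r-y_s\|^2+\|v_r-v_s\|^2\big]=\mathcal O\Big(\frac{\nu^2}r+\frac1{r^2}\Big).$$
*The parameters and the hidden constant can be chosen to depend only on the constants in the assumptions and on $\iota,R,\omega,\varsigma,\max_i\|Z_i(\theta_0)\|$. They do not depend on $n$, $K$ or $r$.*

*Remark 4.* Theorem 2 improves on [8] even for strongly convex problems. The proof there requires its counterpart of $\gamma_f\rho$, denoted $\tilde L^x_{F_c}$, to be below $\frac34\gamma_f$, and it adds several further smallness conditions. Here stochastic updates tolerate the same feedback as exact retraining.

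**Corollary 1 (Exact gradients).** *In the setting of Theorem 2, let $\sigma=0$, $n=M$ and $K=1$. Every sufficiently small constant step size gives linear convergence to an FBPS point.*

### 4.4 Tightness of the Threshold and the Rate

**Theorem 3.** *Among one-dimensional instances that satisfy Assumptions 1–5 and are strongly convex at both levels, the following hold.*

*(a) For every $\rho\ge1$, some instance has no FBPS point.*

*(b) Let $\rho\in(0,1)$. For every algorithm that draws $N$ samples at adaptively chosen deployments and outputs $\hat x$, some instance has*
$$\mathbb E|\hat x-x_s|^2\ge\frac{\sigma^2}{8(1-\rho)^2N}.$$

With one sample per estimate, our method uses $N=\mathcal O(nKr)$ samples. The order $\sigma^2/(nKr)$ in Theorem 2 is therefore optimal.

## 5 Examples

Let $x\in\mathbb R$ and $y\in\mathbb R^2$. The function $\varphi(z)=z^2+3\sin^2z$ is nonconvex and PL [11]. Give every client
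$$g=\varphi(y_1-x-\zeta),\qquad\zeta=\varepsilon_dw_x,\qquad\xi=\varepsilon_c(w_y)_1.$$
The LL minimizers form a line, and $H$ is singular everywhere.

**A case covered by FBi-SGD.** For $f=\varphi(x-\xi)$, all assumptions hold and $t^*\equiv0$. For small sensitivities, FBi-SGD converges to a point on the line of FBPS points $\{x=y_1=0\}$.

**A case that needs the tangential step.** Rotate each circle about the origin of the plane by an angle that depends smoothly on its radius. Take the angle to be $-\pi/2$ up to radius $1$ and $0$ beyond radius $2$. Let $\psi$ be the first coordinate of this diffeomorphism, and put $f=\frac12\psi(x-\xi,y_2)^2$.

Then $\nabla_yf$ is bounded, $v^*=0$, and $\|\nabla\psi\|$ is bounded away from zero. So all assumptions hold, and $\rho<1$ for small sensitivities. Start from $x=0$, $y=(0,\frac12)$ and $v=0$. Here $h=q=0$, and FBi-SGD changes only $v_2$, which affects neither quantity. Its pair $(x,y)$ therefore never moves, although $\Delta=1/8$. With $\chi=1$, Theorem 2 gives convergence to an FBPS point.

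## 6 Conclusion

The existence and convergence guarantees of federated bilevel performative prediction do not need convexity. PL inequalities for the two aggregated objectives suffice. One sharp threshold governs existence, retraining and stochastic updates, and the stochastic rate has linear speedup.

## Appendix A. Related Works

### A.1 Performative Prediction

Mofakhami et al. [12] treat neural networks by assuming strong convexity and sensitivity in the predictions. Li and Wai [9] allow general smooth losses and obtain biased stationarity. Farina and Perdomo [13] remove assumptions on the distribution map by allowing mixtures of models, whereas we find a single stable pair. Anagnostides et al. [14] show that computing stable points is PPAD-hard just above the single-level threshold. None of these works has a lower level.

### A.2 Nonconvex Bilevel Optimization

The pseudoinverse hypergradient and the identity $PJ^\top=0$ appear in Arbel and Mairal [15]. From Xiao et al. [10] we take the least-squares update of $v$ and the idea of adding the LL gap to a Lagrangian. Their analysis uses an inner loop for $v$ and a spectral gap for the Hessian at every point, and we need neither. Masiha et al. [16] combine optimistic selection with pseudoinverse hypergradients to reach stationarity. Xiao and Chen [17] obtain global guarantees from PL conditions on a penalized objective. In these works the data do not depend on the decision.

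### A.3 Stochastic Approximation

Lemma 10 adapts the auxiliary iterates and the moment induction of Chandak [18], who treats contractions with a unique fixed point. Our version allows a projection and a continuum of equilibria.

## Appendix B. Preliminaries

We write $\lesssim$, $\asymp$, $\mathcal O(\cdot)$, $c$ and $C$ for bounds with positive constants that depend only on the quantities listed in Theorem 2. They are independent of $\tau$ and $\eta$ unless stated otherwise.

Distances to $\mathcal S(w)$ use the norm $|u|=\max(\|x\|,\|y\|/\kappa)$. For $\theta\in\Theta$ and any $w$, put
$$s=(\|h\|^2+\kappa^2\|t\|^2)^{1/2},\qquad m=\|q\|+\|Ht\|,\qquad\mathcal L(\theta;w)=F(u;w)-\langle v,q\rangle-F^*(w).$$
Note that $\nabla_\theta\mathcal L=(h,t,-q)$.

The mean of an $L$-Lipschitz function changes by at most $L$ times the Wasserstein-1 distance. Hence $q,h,t,H,J$ and $Ht$ are Lipschitz in $(\theta,w)$ for $\theta\in\Theta$. Also, $H$, $J$ and $t$ are bounded there.

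Given $(u,w)$, let $\bar u=(x,\bar y)$, where $\bar y$ is a minimizer of $G(x,\cdot\,;w)$ nearest to $y$. A bar denotes evaluation at $(\bar u;w)$. In particular, $\bar v,\bar h,\bar t,\bar s$ are the values of $v^*,h^*,t^*,s^*$ there.

**Lemma 1 (LL geometry).**

*(a) $\bar y$ exists and $\|y-\bar y\|\le\|q\|/\gamma_g$.*

*(b) $\bar H\succeq0$, $\|\bar H^\dagger\|\le1/\gamma_g$ and $\bar P(y-\bar y)=0$.*

*(c) $\bar P\bar J^\top=0$, and $\|\bar Pq(\bar u;w')\|\lesssim\|w'-w\|^2$ for every $w'$.*

*Proof.* Part (a) is the error bound for smooth PL functions [11, Theorem 2 and its proof].

For (b), $\bar H\succeq0$ because $\bar y$ is a minimizer. Expand Assumption 3 along a unit eigenvector with eigenvalue $\gamma$, at distance $\ell\to0$. This gives $\gamma^2\ell^2\ge\gamma_g\gamma\ell^2+o(\ell^2)$, so $\gamma=0$ or $\gamma\ge\gamma_g$.

If $z\in\ker\bar H$, then $q(x,\bar y+\ell z;w)=\mathcal O(\ell^2)$. By (a), there are minimizers $\bar y+\ell z+\mathcal O(\ell^2)$ for both signs of $\ell$. Since $\bar y$ is nearest to $y$, we get $\langle y-\bar y,z\rangle=0$.

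For (c), take any $x',w'$ and put $d=\|x'-x\|+\|w'-w\|$. By (a), $G(x',\cdot\,;w')$ has a minimizer $y'$ with $\|y'-\bar y\|\lesssim d$. Thus
$$q(x',\bar y;w')=\bar H(\bar y-y')+\mathcal O(d^2).$$
Apply $\bar P$. Taking $x'=x$ gives the second claim. Taking $w'=w$ and $x'\to x$ gives the first. ∎

**Lemma 2 (Inexact LL and auxiliary variables).** *For $\theta\in\Theta$:*

*(a) $\|(I-\bar P)(v-\bar v)\|+\|h-\bar h\|+\|t-\bar t\|\lesssim m$.*

*(b) $|\mathcal L-\bar\Delta|+|\langle t,q\rangle|\lesssim m\|q\|$.*

*Proof.* Replacing $u$ by $\bar u$ changes $Ht$, $h$ and $t$ by $\mathcal O(\|q\|)$. At $(\bar u,v)$ their values are
$$\bar H^2(\bar v-v),\qquad\bar h+\bar J(\bar v-v),\qquad\bar t+\bar H(\bar v-v).$$
The first expression and Lemma 1(b) bound $(I-\bar P)(v-\bar v)$. The rest of (a) follows from $\bar J\bar P=0$ and $\bar H\bar P=0$.

For (b), let $e=y-\bar y$. Taylor expansion gives $q=He+\mathcal O(\|e\|^2)$ and $\mathcal L-\bar\Delta=\langle t,e\rangle+\mathcal O(\|e\|^2)$. By Lemma 1(b),
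$$\langle t,e\rangle=\langle\bar Ht,\bar H^\dagger e\rangle=\mathcal O(m\|q\|).$$
Likewise $\langle t,q\rangle=\langle Ht,e\rangle+\mathcal O(\|e\|^2)=\mathcal O(m\|q\|)$. ∎

**Lemma 3 (UL geometry).** *The set $\mathcal S(w)$ is nonempty and closed. On $\mathcal Y(w)$,*
$$\operatorname{dist}(u,\mathcal S(w))\le\sqrt{2\Delta/\gamma_f},\qquad\Delta\asymp(s^*)^2.\tag{2}$$
*For every $\theta\in\Theta$,*
$$\operatorname{dist}(u,\mathcal S(w))\le s/\gamma_f+\mathcal O(m).\tag{3}$$

*Proof.* At $u\in\mathcal Y(w)$, set $V=(-h^*,\ H^\dagger J^\top h^*-\kappa^2t^*)$. The two terms in its second block are orthogonal, so $|V|\le s^*$. Direct computation gives $\langle\nabla F,V\rangle=-(s^*)^2$.

By Lemma 1(c), $q(u+\ell V;w)=\mathcal O(\ell^2)$ as $\ell\downarrow0$. So $\mathcal Y(w)$ contains points $u+\ell V+\mathcal O(\ell^2)$. If $\Delta(u;w)>0$, then along these points $\sqrt\Delta$ decreases, per unit distance, at a rate of at least $s^*/(2\sqrt\Delta)\ge\sqrt{\gamma_f/2}$.

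The set $\mathcal Y(w)=\{q=0\}$ is closed. For $0<c_0<\sqrt{\gamma_f/2}$, Ekeland's principle [19] gives a point $u'$ that minimizes $\sqrt\Delta+c_0|\cdot-u'|$ on this set and satisfies $c_0|u-u'|\le\sqrt{\Delta(u;w)}$. The descent rate above forces $\Delta(u';w)=0$. Letting $c_0\uparrow\sqrt{\gamma_f/2}$ proves the first part of (2). Closedness of $\mathcal S(w)$ follows from continuity.

Next let $\theta'=(u-\ell(h^*,\kappa^2t^*),v^*)$. Since $m=0$ at $(u,v^*)$, we have $m(\theta')\lesssim\ell s^*$. Lemma 2(b) and smoothness give
$$-C\ell^2(s^*)^2\le\mathcal L(\theta';w)\le\Delta-\ell(s^*)^2+C\ell^2(s^*)^2.$$
A small constant $\ell$ gives $(s^*)^2\lesssim\Delta$. The reverse bound is Assumption 4.

Finally, $\operatorname{dist}(\bar u,\mathcal S(w))\le\bar s/\gamma_f$. Lemmas 1(a) and 2(a) now give (3). ∎

The next lemma is the main estimate. Its leading constant determines the threshold.

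**Lemma 4 (Cost of redeployment).** *Let $\theta\in\Theta$ and $w'=w+\delta$. With $m$ evaluated at $(\theta;w)$,*
$$\mathcal L(\theta;w')-\mathcal L(\theta;w)\le\gamma_f\,b(\delta)\operatorname{dist}(u,\mathcal S(w'))+\mathcal O(m\|\delta\|+\|\delta\|^2).$$

*Proof.* Choose $u'\in\mathcal S(w')$ attaining the distance $d=|u-u'|$. Let $v',t',H'$ be the values of $v^*,t^*,H$ at $(u';w')$. Put
$$F_\delta=F(\cdot\,;w')-F(\cdot\,;w),\qquad q_\delta=q(\cdot\,;w')-q(\cdot\,;w).$$

At $\theta'=(u',v')$ and deployment $w'$, both $\mathcal L$ and $m$ vanish. Hence $m(\theta';w)\lesssim\|\delta\|$, and Lemma 2(b) gives $\mathcal L(\theta';w)\ge-C\|\delta\|^2$. Therefore
$$\mathcal L(\theta';w')-\mathcal L(\theta';w)\le C\|\delta\|^2.$$
Subtract this difference from the one at $\theta$. The optimal values cancel, and we obtain
$$\begin{aligned}\mathcal L(\theta;w')-\mathcal L(\theta;w)\le{}&[F_\delta(u)-F_\delta(u')]-\langle v',q_\delta(u)-q_\delta(u')\rangle\\&-\langle v-v',q_\delta(u)\rangle+C\|\delta\|^2.\end{aligned}\tag{4}$$
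Integrating along the segment from $u'$ to $u$ bounds the first two terms by
$$\gamma_f\beta_y\|\delta_y\|d\qquad\text{and}\qquad\iota\bar\varepsilon_d(L_{gxy}^\zeta+\kappa L_{gyy}^\zeta)\|\delta_x\|d.$$

In the third term, replacing $q_\delta(u)$ by $q_\delta(\bar u)=q(\bar u;w')$ costs $\mathcal O(m\|\delta\|)$. This vector has norm at most $\gamma_g\kappa_d\|\delta_x\|$. Its component in $\ker\bar H$ is $\mathcal O(\|\delta\|^2)$ by Lemma 1(c). By Lemma 2(a), the third term is therefore at most
$$\gamma_g\kappa_d\|\delta_x\|\,\|(I-\bar P)(\bar v-v')\|+\mathcal O(m\|\delta\|+\|\delta\|^2).$$
Using $\nabla_yF(u';w')=H'v'+t'$ and $H't'=0$, we have the identity
$$(I-\bar P)(\bar v-v')=\bar H^\dagger\big[\nabla_yF(\bar u;w)-\nabla_yF(u';w')+(H'-\bar H)v'\big]+(\bar H^\dagger)^2(\bar H-H')t'.$$
Since $\|v'\|+\|t'\|/\gamma_g\le\iota$, its norm is at most $L_vd/\gamma_g+\mathcal O(m+\|\delta\|)$. The leading terms in (4) thus add up to at most $\gamma_fb(\delta)d$. ∎

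## Appendix C. Convergence of Retraining (Proof of Theorem 1)

**Proof roadmap.** A single use of Lemma 4 would lose a factor of two and leave a second-order error. We instead change the deployment in many small steps and follow the square root of the gap. Part (b) is then Nadler's argument for set-valued contractions [20].

*Proof of (a).* Fix $\delta$, and write $b=b(\delta)$ and $w_j=w+j\delta/N$. Set $u_0=(x,y)$. Obtain $u_{j+1}\in\mathcal Y(w_{j+1})$ from $u_j$ by moving its $y$-block to a nearest LL minimizer. By Lemma 1(a), each move has length at most $\kappa_d\|\delta_x\|/N$.

Let $d_j=\sqrt{2\Delta(u_j;w_j)/\gamma_f}$, so that $d_0=0$. Consider $\theta=(u_j,v^*(u_j;w_j))$. At $w_j$ we have $m=0$ and $\mathcal L=\Delta(u_j;w_j)$. At $w_{j+1}$ we have $m=\mathcal O(1/N)$, so Lemma 2(b) gives
$$\mathcal L(\theta;w_{j+1})=\Delta(u_{j+1};w_{j+1})+\mathcal O(N^{-2}).$$
By (2), $\operatorname{dist}(u_j,\mathcal S(w_{j+1}))\le d_{j+1}+\mathcal O(1/N)$. Lemma 4 now yields
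$$d_{j+1}^2\le d_j^2+\frac{2b}Nd_{j+1}+\mathcal O(N^{-2}).$$
Hence $d_{j+1}\le b/N+(d_j^2+C_\delta/N^2)^{1/2}$, with $C_\delta$ independent of $j$ and $N$. By induction,
$$d_j\le\frac{jb}N+\frac{\sqrt{jC_\delta}}N.$$
By (2), some point of $\mathcal S(w+\delta)$ is within $|\cdot|$-distance $b+\sqrt{C_\delta/N}$ of $u_N$. Also $x_N=x$ and $\|y_N-y\|\le\kappa_d\|\delta_x\|$. Let $N\to\infty$ along a subsequence on which these points converge. ∎

*Proof of (b).* The point $u'$ in (a) satisfies
$$\|u'-u\|_\lambda\le\lambda b(\delta)+\kappa_d\beta_y\|\delta_x\|=\lambda\|\delta\|_\lambda.$$
So the iterates (1) satisfy $\|u_{r+1}-u_r\|_\lambda\le\lambda\|u_r-u_{r-1}\|_\lambda$ for $r\ge1$. They converge to some $u_s$ at the stated rate.

The $\|\cdot\|_\lambda$-distance from $u_{r+1}$ to the closed set $\mathcal S(u_s)$ is at most $\lambda\|u_r-u_s\|_\lambda\to0$. Hence $u_s\in\mathcal S(u_s)$. A single-valued $\mathcal S$ is an ordinary contraction, which gives uniqueness. ∎

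## Appendix D. Convergence of the Stochastic Method (Proof of Theorem 2)

**Proof roadmap.** Section D.1 writes a round as a noisy step along a Lipschitz vector field. Sections D.2–D.4 give descent bounds for the LL, UL and auxiliary errors. Section D.5 weights them so that only $\rho<1$ is needed. The resulting Lyapunov function need not be differentiable, so Section D.6 applies it to a smoothed copy of the iterates.

From now on, quantities are evaluated at $w=u$ unless a deployment is shown. Let $\Pi$ be the projection onto $\Theta$, and put
$$a=H^\chi t,\qquad T(\theta)=(\tau h,\ q+\chi\tau\kappa^2t,\ -a),\qquad0<\tau\le1.$$
If $\chi=0$, then $t^*\equiv0$ and Lemma 2(a) gives $\|t\|\lesssim m$. So $m\asymp\|q\|+\|a\|$ for both values of $\chi$.

### D.1 Client Drift and Aggregated Estimates

Let $\mathbb E_r$ denote expectation given the history before round $r$, and let $X_r=1+\|\theta_r-\theta_0\|$.

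**Lemma 5.** *If $\eta_r\le1$, then $\theta_{r+1}=\Pi(\theta_r-\eta_r[T(\theta_r)+N_r+B_r])$, where*
$$\mathbb E_rN_r=0,\qquad\mathbb E_r\|N_r\|^2\lesssim\nu^2X_r^2,\qquad\mathbb E_r\|B_r\|^2\lesssim\eta_r^2X_r^2.$$

*Proof.* The map $Z_i$ is affine in $v$ with bounded coefficients, and it is Lipschitz in $u$ when $\|v\|\le R$. Hence $\|Z_i(\theta_r)\|\lesssim X_r$. Also $\|Z_i(\theta)-Z_i(\theta_r)\|\lesssim\|\theta-\theta_r\|$, even for $\theta\notin\Theta$. The variance of $\widehat Z_i(\theta)$ is at most $C\sigma^2(1+\|\theta-\theta_r\|)^2$.

Condition also on $I_r$, and let $d_k$ be the conditional $L^2$ norm of $\theta_{i,k}-\theta_r$. Then
$$d_{k+1}\le d_k+C(\eta_r/K)(X_r+d_k),$$
so $d_k\lesssim\eta_rX_r$ for $k\le K$. Each client's average is therefore the sum of three terms:

- the vector $Z_i(\theta_r)$;
- a martingale average with variance $\mathcal O(\sigma^2X_r^2/K)$;
- a remainder with $L^2$ norm $\mathcal O(\eta_rX_r)$.

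Sampling without replacement makes the weighted sum of the first terms unbiased for $Z(\theta_r)$, with variance at most $2(1/n-1/M)\varsigma^2X_r^2$. The second terms are centered and independent across clients, and $\mathbb E\sum_{i\in I_r}(Mp_i/n)^2=\omega/n$. For the third terms, use $\mathbb E(\sum_{i\in I_r}Mp_i/n)^2\le\omega$. This proves the decomposition for $(\hat h,\hat q,\hat t)$.

If $\chi=1$, write $\hat a=H\hat t+(\widehat H-H)\hat t$. The first term inherits the decomposition. By independence, the second is centered given $\hat t$. Its second moment is $\lesssim\nu^2\mathbb E_r\|\hat t\|^2\lesssim\nu^2X_r^2$. ∎

In Lemmas 6 and 7, $\theta$ and $\theta'=\theta+\delta$ are arbitrary points of $\Theta$, and $\delta_u=(\delta_x,\delta_y)$.

### D.2 Descent for the LL Problem

**Lemma 6.** *The gap $\Gamma(u)=G(u;u)-G^*(x;u)$ satisfies $\Gamma\asymp\|q\|^2$ and*
$$\Gamma(u')\le\Gamma(u)+\langle q,\delta_y\rangle+\bar\kappa\|q\|\|\delta_x\|+\mathcal O(\|\delta_u\|^2).$$

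*Proof.* The comparison follows from Assumption 3 and smoothness in $y$.

The gradient of $G(x',\cdot\,;u')-G(x,\cdot\,;u)$ has norm at most $\gamma_g\bar\kappa\|\delta_x\|$. By Lemma 1(a), $G(x',\cdot\,;u')$ has a minimizer $\tilde y$ with $\|y-\tilde y\|\le\|q\|/\gamma_g+\bar\kappa\|\delta_x\|$. Consequently,
$$\begin{aligned}G(x',y;u')-G(x',\tilde y;u')&\le G(x,y;u)-G(x,\tilde y;u)+\gamma_g\bar\kappa\|\delta_x\|\|y-\tilde y\|\\&\le\Gamma(u)+\bar\kappa\|q\|\|\delta_x\|+\mathcal O(\|\delta_x\|^2).\end{aligned}$$
Replacing $y$ by $y'$ on the left adds $\langle q,\delta_y\rangle+\mathcal O(\|\delta_u\|^2)$. ∎

### D.3 Descent for the UL Problem

**Lemma 7.**
$$\mathcal L(\theta';u')\le\mathcal L(\theta;u)+\langle h,\delta_x\rangle+\langle t,\delta_y\rangle-\langle q,\delta_v\rangle+b(\delta_u)s+\mathcal O(m\|\delta_u\|+\|\delta\|^2).$$

*Proof.* Smoothness shows that $\mathcal L(\theta';u')-\mathcal L(\theta;u')$ equals the three inner-product terms up to $\mathcal O(\|\delta\|^2)$. Since $s$ and $m$ are Lipschitz in the deployment, (3) gives
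$$\operatorname{dist}(u,\mathcal S(u'))\le s/\gamma_f+\mathcal O(m+\|\delta_u\|).$$
Now apply Lemma 4 to $\mathcal L(\theta;u')-\mathcal L(\theta;u)$. ∎

### D.4 Descent for the Auxiliary Variable

Away from $\mathcal Y(w)$, the Hessian can have tiny or negative eigenvalues, so $H^\dagger\nabla_yF$ cannot serve as a target for $v$. We use instead
$$\mathcal E(u,v)=\min_{\|v'\|\le R}\big\{\|v-v'\|^2+\Lambda^2\|a(u,v')\|^2\big\}.$$

**Lemma 8.** *For a large enough constant $\Lambda\ge1$, the function $\sqrt{\mathcal E}$ is Lipschitz on $\Theta$ and $\mathcal E\asymp\|a\|^2$. For all sufficiently small $\eta$, uniformly on $\Theta$,*
$$\mathcal E(u,\mathcal P_R(v+\eta a))\le\mathcal E(u,v)-c\eta\|a\|^2+C\eta\|q\|^2.$$

*Proof.* The function $\sqrt{\mathcal E}$ is a minimum of uniformly Lipschitz functions. Testing with $v'=v$ gives $\mathcal E\le\Lambda^2\|a\|^2$. The reverse comparison holds because $a$ is Lipschitz in $v$. Until $\Lambda$ is fixed, the constants below do not depend on it.

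We first construct a better test point. Let $v_1=\bar v+\bar Pv$ and $d=\|v-v_1\|$. Lemma 2(a) gives $d\lesssim m$. Put
$$v_2=v_1+\frac d{R-\iota+d}(\bar v-v_1).$$
Since $\|v_1\|\le R+d$ and $\|\bar v\|\le\iota$, we have $\|v_2\|\le R$ and $\|v-v_2\|\lesssim m$. Moreover $t(\bar u,v_2;u)=\bar t$, so $a(\bar u,v_2;u)=0$ for both values of $\chi$. Thus $\|a(u,v_2)\|\lesssim\|q\|$, and
$$\mathcal E\le C\|a\|^2+C\Lambda^2\|q\|^2.\tag{5}$$

Now let $v'$ attain the minimum. Put $z=v-v'$, $a'=a(u,v')$ and $Q=H^{1+\chi}$, so that $a=a'-Qz$. We have $\bar Q\succeq0$, $\|Q-\bar Q\|\lesssim\|q\|$ and $\|z\|\le2R$. Therefore
$$\langle a,z\rangle\le\|a'\|\|z\|-c\|\bar Qz\|^2+C\|q\|\|z\|,\qquad\|a\|\le\|a'\|+\|\bar Qz\|+C\|q\|.$$
Use $\|z\|^2+\Lambda^2\|a'\|^2=\mathcal E$ and Young's inequality to get
$$\langle a,z\rangle\le-c\|a\|^2+C\mathcal E/\Lambda+C\Lambda\|q\|^2.$$
Insert (5) and fix $\Lambda$ large. This gives $\langle a,z\rangle\le-c\|a\|^2+C\|q\|^2$. Testing with the same $v'$ after the step yields
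$$\mathcal E(u,\mathcal P_R(v+\eta a))\le\mathcal E+2\eta\langle a,z\rangle+\eta^2\|a\|^2,$$
and the claim follows. ∎

### D.5 A Lyapunov Function for Every $\rho<1$

Define
$$\Psi(\theta)=\mathcal L(\theta;u)+\frac A\tau\Gamma(u)+\mathcal E(\theta),\qquad A=\frac{\bar\kappa\beta_y+1-\rho}{\bar\kappa^2}.$$

**Lemma 9.** *For every small enough $\tau$, we have $\Psi\ge0$, and $W=\sqrt\Psi$ has the following properties on $\Theta$. The constants may depend on $\tau$.*

*(a) $W\asymp s+m$. In particular $\|T\|\lesssim W$.*

*(b) $W$ is Lipschitz.*

*(c) There are $\mu,\bar\eta>0$ such that $W(\Pi(\theta-\eta T(\theta)))\le(1-\mu\eta)W(\theta)$ for all $0<\eta\le\bar\eta$.*

*Proof.* Lemmas 2(b), 6 and 8 and Young's inequality give, for small $\tau$,
$$\bar\Delta+cm^2\le\Psi\le\bar\Delta+Cm^2/\tau.\tag{6}$$
Since $\bar\Delta\asymp\bar s^2$ and $|s-\bar s|\lesssim m$, part (a) follows.

For fixed $\tau$, Lemmas 6–8 and part (a) give
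$$\Psi(\theta+\delta)\le\Psi(\theta)+C_\tau(W\|\delta\|+\|\delta\|^2)\le(W+C'_\tau\|\delta\|)^2.$$
Exchanging the two points proves (b).

For (c), the step has $\delta_x=-\eta\tau h$, $\delta_y=-\eta(q+\chi\tau\kappa^2t)$ and $\|\delta_v\|\le\eta\|a\|$. We collect the error terms in
$$\mathcal R=\eta m(\|q\|+\tau s)+\eta^2(s^2+m^2)/\tau.$$
Recall that $|\langle t,q\rangle|\lesssim m\|q\|$, and note that $\|t\|^2\lesssim ms$ when $\chi=0$. A superscript $+$ denotes the value after the step. Lemmas 7, 6 and 8 give, in turn,
$$\begin{aligned}\mathcal L^+-\mathcal L&\le-\eta\tau s^2+\eta\tau\beta_xs^2+\beta_y\|\delta_y\|s+\mathcal O(\mathcal R),\\ \frac A\tau(\Gamma^+-\Gamma)&\le-\frac{A\eta}{2\tau}\|q\|^2+\frac{A\bar\kappa^2}2\eta\tau\|h\|^2+\mathcal O(\mathcal R),\\ \mathcal E^+-\mathcal E&\le-c\eta\|a\|^2+\mathcal O(\mathcal R).\end{aligned}$$
The second line uses $\tau\bar\kappa\|q\|\|h\|\le\frac12\|q\|^2+\frac12\tau^2\bar\kappa^2\|h\|^2$. In the third line, moving $u$ costs $\mathcal O(m\|\delta_u\|+\|\delta_u\|^2)$, because $\sqrt{\mathcal E}$ is Lipschitz.

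By Young's inequality and $\kappa\le\bar\kappa$,
$$\|\delta_y\|s\le\frac{\|\delta_y\|^2}{2\eta\tau\bar\kappa}+\frac{\eta\tau\bar\kappa}2s^2\le\frac{\eta\|q\|^2}{2\tau\bar\kappa}+\frac{\eta\tau\bar\kappa}2\big(\kappa^2\|t\|^2+s^2\big)+\mathcal O(\mathcal R).$$
Add the three lines and substitute the value of $A$. Since $\|h\|^2+\kappa^2\|t\|^2=s^2$ and $\rho=\beta_x+\bar\kappa\beta_y$, we obtain
$$\Psi^+-\Psi\le-\frac{1-\rho}2\,\eta\Big(\tau s^2+\frac{\|q\|^2}{\tau\bar\kappa^2}\Big)-c\eta\|a\|^2+C\mathcal R.$$

Put $\Sigma=\tau s^2+\|q\|^2/\tau+\|a\|^2$. Then $m\lesssim\sqrt\Sigma$ and $\|q\|+\tau s\lesssim\sqrt{\tau\Sigma}$, so
$$\mathcal R\lesssim\eta(\sqrt\tau+\eta/\tau^2)\Sigma.$$
Choose $\tau$ small, and let $\bar\eta$ be a small multiple of $\tau^2$. Then $\Psi^+-\Psi\le-c\eta\Sigma$. By (6), $\tau\Psi\lesssim\tau s^2+m^2\lesssim\Sigma$, which proves (c). ∎

If $W(\theta)=0$, then $q=h=t=0$. So $u\in\mathcal Y(u)$, and $s^*=0$ by Lemma 2(a). Assumption 4 then shows that $u$ is an FBPS point, and $t=0$ says that $Hv=\nabla_yF$.

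### D.6 Convergence of the Whole Sequence

Fix $\tau$ as in Lemma 9. Let $L\ge\mu$ be a Lipschitz constant of $T$ on $\Theta$, and fix $\alpha\ge4/\mu$. Constants may now depend on $\tau$ and $\alpha$, but not on $r_0$. Require $\eta_0\le\min\{1,\bar\eta,1/(2L)\}$.

Write $\|\cdot\|_{L^2}$ for the root mean square, and put
$$k=r+r_0,\qquad e_k=\frac\nu{\sqrt k}+\frac1k.$$
Note that $e_{k+1}\ge(1-1/k)e_k$.

**Lemma 10.** *For large enough $r_0$, the iterates converge almost surely to a limit $\theta_s$ with $W(\theta_s)=0$, and*
$$\|\theta_r-\theta_s\|_{L^2}\lesssim W(\theta_0)\,r_0/k+e_k.$$

*Proof.* Define $z_0=\theta_0$ and
$$z_{r+1}=\Pi\big(z_r-\eta_rT(z_r)+2L\eta_rU_r\big),\qquad U_r=\theta_r-z_r.$$
This sequence is used only in the analysis.

*Step 1: one-step bounds.* Projection is nonexpansive, so
$$\|U_{r+1}\|\le\big\|(1-2L\eta_r)U_r-\eta_r(T(\theta_r)-T(z_r))-\eta_r(N_r+B_r)\big\|.$$
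The first two terms are determined by the history, and together they have norm at most $(1-L\eta_r)\|U_r\|$. Square, apply Lemma 5, and bound the cross term with $B_r$ by $\frac12L\eta_r\|U_r\|^2+C\eta_r^3X_r^2$. This gives
$$\mathbb E_r\|U_{r+1}\|^2\le(1-4/k)\|U_r\|^2+(C/k)e_k^2X_r^2.\tag{7}$$
Lemma 9 gives the pathwise bounds
$$W(z_{r+1})\le(1-4/k)W(z_r)+(C/k)\|U_r\|,\tag{8}$$
$$\|z_{r+1}-z_r\|\le(C/k)\big(W(z_r)+\|U_r\|\big).\tag{9}$$

*Step 2: rates under a moment bound.* Suppose $\|X_j\|_{L^2}\le D$ for all $j<r$. Induction in (7), and then in (8) with Minkowski's inequality, gives
$$\|U_r\|_{L^2}\lesssim De_k,\qquad\|W(z_r)\|_{L^2}\lesssim W(\theta_0)\,r_0/k+De_k.\tag{10}$$
The same bounds hold at all earlier indices, with constants independent of $D$.

*Step 3: the moment bound.* Sum (9) over the indices below $r$, using (10) and $\sum_{j\ge k}e_j/j\lesssim e_k$. We obtain
$$\|X_r\|_{L^2}\le1+C_1\big(W(\theta_0)+De_{r_0}\big),$$
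where $C_1$ is independent of $r$, $r_0$ and $D$. Take $D=2(1+C_1W(\theta_0))$, and take $r_0$ so large that $C_1e_{r_0}\le\frac12$. This choice is uniform in $n$ and $K$, since $\nu^2\le\omega\sigma^2+\varsigma^2$. Then $\|X_r\|_{L^2}\le D$. By induction, (10) holds for every $r$.

*Step 4: the limit.* By (9) and (10),
$$\sum_{j\ge r}\|z_{j+1}-z_j\|_{L^2}\lesssim W(\theta_0)\,r_0/k+e_k.$$
So $z_r$ has finite total path length almost surely. It converges to some $\theta_s$, with this bound on the $L^2$ error. Adding the bound on $U_r$ gives the stated rate. Continuity of $W$ and (10) give $W(\theta_s)=0$ almost surely.

The last term in (7) has summable expectation. A nonnegative process that is a supermartingale up to summable errors converges almost surely [21]. So $\|U_r\|^2$ converges, and its limit is zero by (10). Hence $\theta_r\to\theta_s$ almost surely. ∎

Theorem 2 follows by squaring the bound in Lemma 10 and using the description of the zeros of $W$ in Section D.5. ∎

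For Corollary 1, the update is exactly $\theta_{r+1}=\Pi(\theta_r-\eta T(\theta_r))$. Lemma 9 gives $W(\theta_r)\le(1-\mu\eta)^rW(\theta_0)$ and $\|\theta_{r+1}-\theta_r\|\lesssim\eta W(\theta_r)$. Summing this geometric series proves the claim. ∎

## Appendix E. Tightness (Proof of Theorem 3)

Take identical, equally weighted clients with
$$f=\tfrac12x^2-\xi x,\qquad g=\tfrac12y^2-y(\kappa x+\zeta),\qquad\zeta=\varepsilon_dw_x.$$
Let $\xi$ be Gaussian with variance $\sigma^2$ and a mean that is $\varepsilon_c$-Lipschitz in $w_y$. The assumptions hold with $\gamma_f=\gamma_g=1$, $\beta_x=0$ and $\beta_y=\varepsilon_c$, so $\rho=\varepsilon_c(\kappa+\varepsilon_d)$. A pair is FBPS exactly when $y=(\kappa+\varepsilon_d)x$ and $x=\mathbb E_{\mathcal C(y)}\xi$.

(a) Take the mean to be $\varepsilon_c|w_y|+1$. Stability requires $x=\rho|x|+1$, which has no solution for $\rho\ge1$.

(b) We may assume $\sigma>0$. Take the two means $\varepsilon_cw_y\pm\vartheta$, where $\vartheta=\sigma/(2\sqrt N)$. The stable values of $x$ are $\pm d$, with $d=\vartheta/(1-\rho)$.

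At every deployment, one sample has Kullback–Leibler divergence at most $2\vartheta^2/\sigma^2$ between the two instances. By the chain rule, the transcript laws $\mathbb P_\pm$ have divergence at most $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Le Cam's two-point bound now gives
$$\tfrac12\big[\mathbb E_+(\hat x-d)^2+\mathbb E_-(\hat x+d)^2\big]\ge d^2\int\min(\mathrm d\mathbb P_+,\mathrm d\mathbb P_-)\ge\frac{d^2}2=\frac{\sigma^2}{8(1-\rho)^2N}.\qquad∎$$

## Appendix F. Limitations and Future Work

Our smoothness and PL assumptions are global, and we keep the bound on $\nabla_yF$ from [8]. Neural network losses typically satisfy such conditions only locally, so covering them requires a local version of Theorem 2.

Theorem 3 shows that the threshold $1$ and the order of the sampling term cannot be improved. It does not show that every coefficient in $\beta_x$ is necessary. We have also not matched its dependence on $1-\rho$, or shown that the partial-participation term is optimal. Finally, bounding the distance between stable and performatively optimal points without convexity remains open.
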